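# A Square-Root Law for Supervised Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When labeled data arrive from a slowly shifting sequence of domains, classical theory charges an excess risk of order $(d\Delta/n)^{1/3}$. Here $d$ is the VC dimension, $\Delta$ is the drift per step and $n$ is the sample size per domain. We show that a learner evaluated along the whole trajectory can compete with every sequence of predictors moving at speed $\Delta$ at the polynomially faster rate $\sqrt{d\Delta/n}\,\log(n/(d\Delta))$. The labels are arbitrary, the drifting input distributions are unknown, and no sequential complexity is needed. We prove a matching lower bound, including the logarithm, when $n\le d/\Delta$ and $d$ exceeds a doubly logarithmic threshold. Arbitrary label noise thus makes tracking a concept harder by exactly one logarithmic factor. We then determine what representation learning can achieve in this setting. Along the trajectory, the cube root is paid only on the drift that remains in the best representation, and finding that representation costs a square root. Both costs are necessary. On a single prescribed target, even an exactly invariant and Bayes optimal representation does not improve the cube root.

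## 1 Introduction

Deployed models rarely face a fixed distribution. Sensors age, vocabularies change and patient populations turn over. Such changes are usually small from one period to the next, and some labels can be collected in each period. Supervised gradual domain adaptation models this situation by a sequence of labeled domains in which neighbors are close in Wasserstein distance.

Dong, Zhou, Wang and Zhao (2022) gave a learning bound for this problem. It contains a sequential Rademacher complexity and a drift term $3T\rho\Delta$, where $T$ is the number of domains and $\rho$ is a Lipschitz constant. They proposed to reduce $\Delta$ by learning a representation in which the domains move less, and supported the proposal with experiments. Their bound does not account for the cost of learning that representation. The representation must be learned from the same drifting data, and its class is usually much larger than the class of heads placed on it. Standard drift bounds charge a cube root of the input drift for this step, which would cancel the gain.

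Behind this difficulty is a basic question about drift. Without noise, a concept moving at speed $\Delta$ can be tracked from one sample per step with error $\Theta(\sqrt{d\Delta})$ (Helmbold and Long, 1994; Long, 1999). With arbitrary noise, the general bounds we know of scale as $\Delta^{1/3}$. Does noise really change the exponent?

We show that it does not, and we determine what noise does cost. Averaged over the trajectory, the minimax excess risk against a concept moving at speed $\Delta$ is
$$\Theta\Big(\sqrt{\tfrac{d\Delta}{n}}\;\log\tfrac{n}{d\Delta}\Big).$$
The upper bound covers real-valued predictors and Wasserstein drift, and the learner is not told any speed. The lower bound comes from a VC class in which a moving concept can hide a small advantage at every time scale simultaneously.

This has two consequences for representation learning. (1) One learner performs, on average over the domains, nearly as well as if it had been given the best representation. The additional cost is a square root of the input drift, up to a logarithm. (2) Averaging is essential, because no such guarantee is possible on a prescribed target. All our results are statistical, and the learner is not computationally efficient.

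## 2 Related Work

**Gradual domain adaptation.** Kumar, Ma and Liang (2020) and Wang, Li and Zhao (2022) analyze self-training with unlabeled intermediate domains. Dong et al. (2022) treat labeled intermediate domains. Learning a shared representation over a task sequence is studied by Alquier, Mai and Pontil (2017), using exponential weights over representations. That approach, like fixed share (Herbster and Warmuth, 1998), needs a prior that covers the class well before the inputs are seen. A general VC class has no such prior.

**Learning under drift.** For drift of the joint distribution, the optimal agnostic rate at a given time is $(d\Delta)^{1/3}$ (Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) and Mazzetto and Upfal (2023) extend this to discrepancies and unknown drift. Square-root rates are known without noise (Helmbold and Long, 1994; Long, 1999; Hanneke, Kanade and Yang, 2015). Ma et al. (2026) obtain $\tilde O(\sqrt{d\Delta/(1-2\eta)})$ under Massart noise of level $\eta$. The model closest to ours is that of Crammer et al. (2010). They compete with slowly changing sequences under arbitrary labels, for marginals comparable to a reference measure. Their reduction to experts uses a single discretization, which leads to a cube root.

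**Online learning.** Square-root dependence on the path length is known when losses are convex in the parameter (Zhang, Lu and Zhou, 2018). For VC classes and a fixed comparator, Wu, Grama and Szpankowski (2023) allow finitely many distinct marginals. Blanchard (2025) obtains regret $O(\sqrt{dN/\sigma}\log^{5/2}N)$ over $N$ rounds for $\sigma$-smooth inputs with an unknown base measure. A path of total variation length $V$ is $1/(1+V)$-smooth. That theorem therefore already gives, up to logarithms, the special case of our upper bound with a binary class, a fixed comparator and total variation drift. It does not cover moving comparators, or Wasserstein drift, where neighboring domains can be mutually singular. For a fixed known marginal, the bounds of Rakhlin, Sridharan and Tewari (2011) can be applied to the class of slow paths, but estimating each scale separately gives the power $3/2$ on the logarithm.

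**Techniques.** Our learner uses the Prod algorithm (Cesa-Bianchi, Mansour and Stoltz, 2007) and online chaining (Gaillard and Gerchinovitz, 2015; Blanchard, 2025; Livni and Singla, 2026). Its analysis uses localized Gibbs distributions (Catoni, 2007) and offset symmetrization (Liang, Rakhlin and Sridharan, 2015). The lower bound borrows multiscale tent functions from matching theory (Leighton and Shor, 1989), and its recursive structure resembles the diamond graphs of metric embedding theory. The new ingredients are a way to follow a moving comparator whose cost telescopes across scales, and a realization of the recursive structure in small VC dimension.

## 3 Preliminaries

A trajectory is a sequence of distributions $P_1,\dots,P_T$ on $\mathcal X\times\mathcal Y$, with input marginals $\mu_1,\dots,\mu_T$. The learner receives $n$ samples from each domain, and all $N=nT$ samples are independent. After domain $t$ it outputs a predictor $\hat f_t:\mathcal X\to[-1,1]$. The risk on domain $t$ is $R_t(f)=\mathbb E_{P_t}\ell(f(X),Y)$.

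**Assumption 3.1.** For every $y$, the loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$.

This includes the hinge, logistic and absolute losses. It also includes the *classification loss* $\ell(a,y)=(1-ay)/2$ for $y\in\{\pm1\}$, which is the error probability of a random prediction with mean $a$. No convexity in the parameters of the predictor is assumed.

We compare with predictors $h\circ g:\mathcal X\to[-1,1]$. The representation $g$ belongs to a class $\mathcal G$ and the head $h$ to a finite class $\mathcal H$, such as a sup-norm net of linear heads. We put $d_{\mathcal H}=\log(3|\mathcal H|)$. An ordinary class $\mathcal F$ is the special case $\mathcal G=\mathcal F$, $\mathcal H=\{\mathrm{id}\}$. Define the pseudometrics
$$|g-g'|_x=\tfrac12\max_{h\in\mathcal H}|h(g(x))-h(g'(x))|\in[0,1],\qquad \|g-g'\|_\mu=\int|g-g'|_x\,d\mu(x).$$
For an ordinary binary class, $\|f-f'\|_\mu=\mu(f\ne f')$.

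**Assumption 3.2.** There is an integer $D\ge1$ such that, for every finitely supported probability measure $\mu$ and every $r\in(0,1]$, the class $\mathcal G$ contains an $r$-net for $\|\cdot\|_\mu$ of size at most $(e/r)^D$.

For an ordinary class of VC dimension or pseudo-dimension $d\ge1$, Haussler (1995) bounds the size of an $r$-separated set by $e(d+1)(2e/r)^d$. The assumption then holds with $D=4d$.

**Definition 3.1 (Path lengths).** The lengths of the marginals and of a sequence $g_1,\dots,g_T\in\mathcal G$ are
$$V=\sum_{t<T}\ \sup_{g,g'\in\mathcal G}\Big|\,\|g-g'\|_{\mu_{t+1}}-\|g-g'\|_{\mu_t}\Big|,\qquad U=\sum_{t<T}\|g_t-g_{t+1}\|_{\mu_t}.$$

Each summand of $V$ is at most $\mathrm{TV}(\mu_t,\mu_{t+1})$. If every $h\circ g$ is $\rho$-Lipschitz, then so is $x\mapsto|g-g'|_x$, and each summand is also at most $\rho W_1(\mu_t,\mu_{t+1})$. Hence, for any $p\ge1$,
$$\max_tW_p(\mu_t,\mu_{t+1})\le\Delta\quad\Longrightarrow\quad V\le T\rho\Delta. \tag{1}$$

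**Definition 3.2 (Head sequences).** For $S\in[T]$, an *$S$-piece head sequence* is a sequence $h_1,\dots,h_T\in\mathcal H$ in which $h_t$ depends only on $\lceil tS/T\rceil$.

The letters $c$ and $C$ denote positive universal constants. We assume that suprema and choices of nets are measurable, as they can be when $\mathcal G$ is countable.

## 4 Theoretical Results

We state the upper bound and the matching lower bound, and then turn to representation learning. Complete proofs are in the appendix.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2 there is a learner, depending only on $(\mathcal G,\mathcal H,\ell,D,n,T)$, with the following property. For every trajectory, every $g_1,\dots,g_T\in\mathcal G$, every $S\in[T]$ and every $S$-piece head sequence,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[R_t(\hat f_t)-R_t(h_t\circ g_t)\big]\le C\varepsilon\log\frac e\varepsilon+C\sqrt{\frac{S\,d_{\mathcal H}}{nT}},\qquad \varepsilon=\min\Big\{1,\sqrt{\frac{D(1+V+U)}{nT}}\Big\}.$$

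For an ordinary class we take $S=1$, and the first term absorbs the second. The conditional distributions of the labels are unrestricted.

Our lower bounds use the classification loss and the parameter range
$$T\Delta\ge4,\qquad \Delta\le\varepsilon_0\le c,\qquad\text{where }\ \varepsilon_0=\sqrt{d\Delta/n}. \tag{2}$$
Thus the trajectory is long, and the statistical error is at least the drift of one step. We call a trajectory *$\Delta$-gradual* if $\mathrm{TV}(P_t,P_{t+1})\le\Delta$ for all $t$. This is $W_1$ drift for the discrete metric, under which every predictor is $2$-Lipschitz.

**Theorem 4.2.** *Assume (2) and $d\ge C\log\log(1/\varepsilon_0)$. There are a binary class $\mathcal F$ of VC dimension at most $d$ and a distribution $\mu$ with the following property. For every learner there are a $\Delta$-gradual trajectory with all marginals equal to $\mu$, and $f_1,\dots,f_T\in\mathcal F$ with $\mu(f_t\ne f_{t+1})\le\Delta$, such that*
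$$\frac1T\sum_{t=1}^T\mathbb E\big[R_t(\hat f_t)-R_t(f_t)\big]\ge c\,\varepsilon_0\log\frac1{\varepsilon_0}.$$

If $V,U\le T\Delta$ and $D=4d$, then $\varepsilon\le3\varepsilon_0$ in Theorem 4.1. The two theorems therefore match.

**Corollary 4.3.** *Under the conditions of Theorem 4.2, consider $\Delta$-gradual trajectories and comparators with $\mu_t(f_t\ne f_{t+1})\le\Delta$. The minimax average excess risk, in the worst case over classes of VC dimension at most $d$, is*
$$\Theta\Big(\sqrt{\frac{d\Delta}{n}}\,\log\frac{n}{d\Delta}\Big).$$

For a representation $g$, define its remaining drift as
$$\Delta_g=\frac1T\sum_{t<T}\max_{h\in\mathcal H}\big|R_{t+1}(h\circ g)-R_t(h\circ g)\big|.$$
If the maps $(z,y)\mapsto\ell(h(z),y)$ are $L$-Lipschitz, then $\Delta_g$ is at most $L$ times the largest $W_1$ distance between consecutive laws of $(g(X),Y)$. This is the drift that Dong et al. (2022) propose to reduce.

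**Theorem 4.4.** *Let $\varepsilon=\min\{1,\sqrt{D(1+V)/(nT)}\}$. The learner of Theorem 4.1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb ER_t(\hat f_t)\le\inf_{g\in\mathcal G}\Big\{\frac1T\sum_{t=1}^T\min_{h\in\mathcal H}R_t(h\circ g)+C\Big(\frac{d_{\mathcal H}\Delta_g}{n}\Big)^{1/3}\Big\}+C\sqrt{\frac{d_{\mathcal H}}{nT}}+C\varepsilon\log\frac e\varepsilon .$$

By (1), $\varepsilon\le\sqrt{D(1/T+\rho\Delta)/n}$. The dimension $D$ and the input drift thus appear only under a square root. The cube root involves only the heads and the drift of the features. The next theorem shows that both drift terms are needed, up to the logarithm, and so is the average over domains.

**Theorem 4.5.** *Assume (2). In each case below there are classes such that every learner has the stated expected excess risk on some $\Delta$-gradual trajectory.*

*(a) Average excess risk at least $c(d\Delta/n)^{1/2}$ over a fixed $g\in\mathcal G$.*

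*(b) Average excess risk at least $c(d\Delta/n)^{1/3}$ over the best head of each domain, where $\mathcal G=\{g\}$, $|\mathcal H|=2^d$ and $\Delta_g\le\Delta$.*

*(c) Excess risk at least $c(d\Delta/n)^{1/3}$ on the last domain over a fixed $g\in\mathcal G$.*

*In (a) and (c), $\mathcal G$ is binary with VC dimension at most $d$, and $\mathcal H=\{\mathrm{id}\}$. Moreover, $g$ is Bayes optimal in every domain and the law of $(g(X),Y)$ never changes.*

**Remark 4.1.** Suppose the comparators in Theorem 4.1 are Bayes optimal. Then every summand is nonnegative, so all but a fraction $\delta$ of the domains have expected excess risk at most $1/\delta$ times the bound. Targets as hard as the one in Theorem 4.5(c) exist, but they are rare on any given trajectory.

**Remark 4.2.** If the labels of domain $t$ arrive only after deployment, one can deploy $\hat f_{t-1}$. For a loss in $[0,1]$ and a $\Delta$-gradual trajectory, this adds at most $\Delta+1/T$ to the average risk. Corollary 4.3 therefore holds in that protocol too.

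**Comparison with supervised gradual domain adaptation.** The bound of Dong et al. (2022) concerns the last domain. Its drift term grows with $T$ and does not decrease with $n$. Theorem 4.4 concerns the average domain, and at fixed drift rates its error terms decrease in $n$ and do not grow with $T$. It also applies to classes such as thresholds, whose sequential Rademacher complexity does not vanish.

**Comparison with noise-free tracking.** For $n=1$, the optimal noise-free rate is $\Theta(\sqrt{d\Delta})$ (Long, 1999). By Corollary 4.3, arbitrary noise multiplies it by $\Theta(\log(1/(d\Delta)))$. This is consistent with the classical cube-root lower bound, in which the best classifier moves much faster than the distribution does.

*Proof Sketch.* Take $n=1$. To know the comparator within distance $r$, it suffices to update its description every $r/\Delta$ rounds. Suppose each update costs $D$ nats. Competing with all such descriptions gives error $\sqrt{D\Delta/r}+r$, whose minimum over $r$ is the cube root. However, the descriptions at resolutions $r$ and $2r$ differ by only $O(r)$ in mean square. A second-order algorithm learns their difference at cost $\sqrt{r\cdot D\Delta/r}=\sqrt{D\Delta}$, and there are logarithmically many resolutions.

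A single update can in fact cost $D\log(1/r)$ nats. We bound its cost by the difference of a log-partition function at two consecutive temperatures. At each time these differences telescope over the resolutions, so the average cost is $O(D)$, even though the metric is unknown and changing.

For Theorem 4.2, a concept flips every point from $-1$ to $+1$ over about $1/\Delta$ domains. It has $e^{\Omega(d)}$ choices of which half to flip first, and it makes such a choice again within each half. Each level of this recursion hides an advantage of order $\varepsilon_0$ in labels that look like noise. Restricting the class to a random subset of points preserves these advantages and brings its VC dimension down to $d$. $\square$

## 5 Insights for Practice

The learner behind Theorem 4.1 never estimates a distance between domains. It keeps models that change at many different speeds and learns the differences between them. We now define it. Number the samples $(X_s,Y_s)$, $s=1,\dots,N$, in order of arrival.

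**Random walks at every speed.** For integers $0\le j\le J\le\log_2N$, put
$$m=D2^J,\qquad k=D2^{2J-j},\qquad \beta=D2^j. \tag{3}$$
For $s\ge m$, let $\|\cdot\|_s$ be the pseudometric given by the empirical measure of $X_{s-m+1},\dots,X_s$. Let $\mathcal N_s\subseteq\mathcal G$ be a smallest $2^{-J}$-net for it.

The *walk* with parameters $(J,j,o)$, where $0\le o<k$, starts at a fixed element of $\mathcal G$. Its update times are the rounds $s\ge m$ with $s\equiv o\pmod k$. After such a round, it moves from its state $g$ to $g'\in\mathcal N_s$ with probability proportional to $\exp(-\beta\|g-g'\|_s)$.

A *random forecaster* is identically zero with probability $1/2$. Otherwise it draws:

- $J$, each value having probability at least $2^{-J-1}$, and then $j$ and $o$ uniformly;
- $S\in[T]$, each value having probability at least $1/(S(S+1))$;
- a uniformly random $S$-piece head sequence.

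It then runs the walk, and in each round forecasts with the current head composed with the current state.

**Learning the differences.** For each power of two $\lambda\in[4,4N]$, let $\pi_\lambda$ be the law of the following random sequence of functions $(u_s)$. With probability $1-\lambda^{-2}$ it is zero. Otherwise it is the difference of two independent random forecasters. The law of $(u_1,\dots,u_s)$ depends only on $X_1,\dots,X_{s-1}$.

In round $s$ the learner forms
$$v_s^\lambda=\frac{\mathbb E_{\pi_\lambda}[W_{s-1}u_s]}{\mathbb E_{\pi_\lambda}[W_{s-1}]},\qquad W_{s}=\prod_{i\le s}\Big(1-\frac{z_iu_i(X_i)}\lambda\Big),\qquad p_s=\sum_\lambda v_s^\lambda .$$
It predicts with $\bar p_s$, the clipping of $p_s$ to $[-1,1]$. After seeing $(X_s,Y_s)$ it takes a subgradient $z\in[-1,1]$ of $\ell(\cdot,Y_s)$ at $\bar p_s(X_s)$. It sets $z_s=z$ if $z\,(p_s(X_s)-\bar p_s(X_s))\ge0$, and $z_s=0$ otherwise. The output $\hat f_t$ is the average of $\bar p_s$ over the $n$ rounds of domain $t$.

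Dong et al. (2022) observed empirically that a temporal model improves on aligning consecutive domains. Our construction suggests one useful form of memory: a slowly changing model, together with corrections that become smaller as they become faster. We have not tested this suggestion experimentally.

## 6 Conclusion

We determined the minimax rate for competing with a slowly moving concept under arbitrary label noise. We also showed that learning a representation reduces the cost of drift on average over a trajectory, and that it need not do so on a prescribed target. An efficient learner with this rate remains open, as does the exact logarithm for constant VC dimension.

## A Proof of Theorem 4.1

In this section $\mu_s$, $g_s$ and $h_s$ refer to the domain containing sample $s$. For $1\le s<N$ let
$$w_s=\sup_{g,g'}\big|\|g-g'\|_{\mu_{s+1}}-\|g-g'\|_{\mu_s}\big|+\|g_s-g_{s+1}\|_{\mu_s},$$
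and let $w_s=0$ for all other $s$. Then $\sum_sw_s=V+U$. Write $w(a,b)=\sum_{a\le s<b}w_s$.

A change of measure and the triangle inequality give $\|g_a-g_{b+1}\|_{\mu_{b+1}}\le\|g_a-g_b\|_{\mu_b}+w_b$. By induction,
$$\|g_a-g_b\|_{\mu_b}\le w(a,b)\qquad(a\le b). \tag{4}$$

**Lemma A.1.** *Fix the data and $\lambda$. For every law $Q$ of the random choices defining $(u_s)$,*
$$\sum_sz_sv_s^\lambda(X_s)\le\mathbb E_Q\sum_sz_su_s(X_s)+\lambda\,\mathrm{KL}(Q\|\pi_\lambda)+\frac1\lambda\mathbb E_Q\sum_su_s(X_s)^2 .$$

*Proof.* We have $\mathbb E_{\pi_\lambda}W_s=(1-z_sv_s^\lambda(X_s)/\lambda)\,\mathbb E_{\pi_\lambda}W_{s-1}$. Hence $\log\mathbb E_{\pi_\lambda}W_N\le-\sum_sz_sv_s^\lambda(X_s)/\lambda$. Jensen's inequality gives $\log\mathbb E_{\pi_\lambda}W_N\ge\mathbb E_Q\log W_N-\mathrm{KL}(Q\|\pi_\lambda)$. Finally, $|z_su_s/\lambda|\le1/2$, and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. $\square$

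Fix $J$ with $m\le N$. By Assumption 3.2, $\log|\mathcal N_s|\le D(J+1)$. Put $\kappa=10(J+1)2^{-J}$, and let $\bar\mu_s$ be the average of $\mu_{s-m+1},\dots,\mu_s$.

**Lemma A.2.** *For $m\le s\le N$,*
$$\mathbb E\sup_{g\in\mathcal G}\big(\|g-g_s\|_{\bar\mu_s}-3\|g-g_s\|_s\big)\le\kappa .$$

*Proof.* Let $\psi_g(x)=|g-g_s|_x$. Sums run over $s-m<i\le s$. Take independent copies $X_i'$ of $X_i$ and independent fair signs $\sigma_i$. Use the identity $\psi'-3\psi=2(\psi'-\psi)-(\psi'+\psi)$, and swap $X_i$ with $X_i'$ according to $\sigma_i$. This shows that $m$ times the left side is at most
$$\mathbb E\sup_g\sum_i\big(\psi_g(X_i')-3\psi_g(X_i)\big)\le2\,\mathbb E\sup_g\sum_i(2\sigma_i-1)\psi_g(X_i).$$
Condition on the $X_i$. Replacing $g$ by a nearest point of $\mathcal N_s$ changes the last sum by at most $3m2^{-J}=3D$.

For $\psi\in[0,1]$ we have $\mathbb Ee^{(2\sigma_i-1)\psi/2}\le e^{\psi^2/2-\psi/2}\le1$. So the expected maximum over $\mathcal N_s$ is at most $2\log|\mathcal N_s|$. The total is at most $4D(J+1)+6D\le m\kappa$. $\square$

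For $\beta\ge0$, define
$$F_s(\beta)=\log\sum_{g\in\mathcal N_s}e^{-\beta\|g-g_s\|_s},\qquad e_s(\beta)=F_s(\beta)-F_s(2\beta)\ge0 .$$
The function $F_s$ is convex, and $-\beta2^{-J}\le F_s(\beta)\le D(J+1)$. It does not depend on $j$, so
$$\sum_{j=0}^Je_s(D2^j)=F_s(D)-F_s(D2^{J+1})\le3D(J+1). \tag{5}$$

The *guided walk* is used only in the analysis. It has the same start and update times as the walk. At an update time $s$, it draws its new state $\tilde g_s\in\mathcal N_s$ with probability proportional to $\exp(-2\beta\|\tilde g_s-g_s\|_s)$, regardless of its previous state.

**Lemma A.3.** *Fix $j$, take $k$ and $\beta$ from (3), and put*
$$Z_j=\frac1\beta\sum_{s=m}^N\mathbb Ee_s(\beta)+N\kappa+k(1+V+U).$$
*Let $\gamma_s$ be the state that the guided walk uses in round $s$. Let $\mathrm{KL}_j$ be the divergence of the guided walk from the walk, given the inputs. There is a nonrandom offset $o$ for which*
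$$\mathbb E\sum_{s=1}^N|\gamma_s-g_s|_{X_s}\le6Z_j,\qquad \mathbb E\,\mathrm{KL}_j\le18\,\frac\beta k\,Z_j .$$

*Proof.* Consider an update time $s$ and fix the inputs. By convexity, the mean of $\|\tilde g_s-g_s\|_s$ is
$$-F_s'(2\beta)\le e_s(\beta)/\beta. \tag{6}$$
If the previous state is $g$, the divergence between the two transitions equals
$$\mathbb E\big[\beta\|\tilde g_s-g\|_s-2\beta\|\tilde g_s-g_s\|_s\big]-F_s(2\beta)+\log\sum_{g'\in\mathcal N_s}e^{-\beta\|g'-g\|_s}.$$
Applying the triangle inequality in the first and last terms bounds this by
$$e_s(\beta)+2\beta\|g-g_s\|_s. \tag{7}$$

Now take expectations over the inputs as well, and define
$$b_s=3\,\mathbb Ee_s(\beta)/\beta+\kappa+3w(s-k,s+k).$$
Lemma A.2 and (6) give $\mathbb E\|\tilde g_s-g_s\|_{\bar\mu_s}\le3\mathbb Ee_s(\beta)/\beta+\kappa$.

Let $s<i\le i'\le\min\{s+k,N\}$. Change the measure from $\bar\mu_s$ to $\mu_{i'}$, replace $g_s$ by $g_{i'}$ using (4), and change the measure to $\mu_i$. Since $m\le k$, each of these three steps costs at most $w(s-k,s+k)$. As $X_i$ is independent of $\tilde g_s$,
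$$\mathbb E|\tilde g_s-g_{i'}|_{X_i}\le b_s. \tag{8}$$
If $s+k\le N$, take $i'=s+k$ and average over the last $m$ values of $i$. This gives $\mathbb E\|\tilde g_s-g_{s+k}\|_{s+k}\le b_s$.

Let $b$ be the sum of $b_s$ over the update times. Each $s\in[m,N]$ is an update time for exactly one of the $k$ offsets. So for some offset,
$$kb\le\sum_{s=m}^Nb_s\le\frac3\beta\sum_{s=m}^N\mathbb Ee_s(\beta)+N\kappa+6k(V+U).$$
In particular $2k+kb\le6Z_j$.

At most $2k$ rounds use the initial state. The first claim therefore follows from (8) with $i'=i$. For the second, use the chain rule and (7), bounding the distance at the first update by $1$:
$$\mathbb E\,\mathrm{KL}_j\le\beta b/3+2\beta(1+b)\le3\beta(1+b)\le18\beta Z_j/k. \qquad\square$$

*Proof of Theorem 4.1.* Put $\varepsilon_{\mathcal H}=\sqrt{Sd_{\mathcal H}/N}$. Excess risks are at most $2$, so we may assume $\varepsilon<1$ and $\varepsilon_{\mathcal H}\le1$. Let $J$ be the largest integer with $2^{-J}\ge\varepsilon$. Then
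$$D(1+V+U)\le4^{-J}N, \tag{9}$$
so $m\le N$ and $J\le\log_2N$.

Put $\lambda_j=4\cdot2^{J-j}$ and $\Xi=N(J+1)2^{-J}$. Note that $\Xi\le CN\varepsilon\log(e/\varepsilon)$, and that $\beta/k=16/\lambda_j^2$ at level $j$. By (9),
$$\frac{Z_j}{\lambda_j}\le\frac{2^{-J}}4\Big(\frac1D\sum_{s=m}^N\mathbb Ee_s(D2^j)+10N(J+1)2^{j-J}+N\Big).$$
Summing over $j$ and using (5) gives
$$\sum_{j=0}^JZ_j/\lambda_j\le6\,\Xi. \tag{10}$$

Let $j_0$ be the least $j\in\{0,\dots,J\}$ with $2^{J-j}\le1/\varepsilon_{\mathcal H}$. Then
$$\sum_{j\ge j_0}\lambda_j\le8\min\{2^J,1/\varepsilon_{\mathcal H}\},\qquad 1/\lambda_{j_0}\le2^{-J}+\varepsilon_{\mathcal H}. \tag{11}$$
For $j_0\le j\le J$, let $a^j$ be the forecaster that uses the heads $h_s$ and the guided walk of Lemma A.3. Take these forecasters independent given the inputs, and put $a^{j_0-1}=0$. Let $Q_j$ be the law of the choices defining $u^j=a^j-a^{j-1}$.

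Under the random forecaster, the negative log-probability of the parameters $(J,j,o)$ is at most $CD(J+1)$. That of the head sequence is at most $Sd_{\mathcal H}$, because $S(S+1)\le3^S$. Also $2\log\lambda_j\le C(J+1)$. With the convention $\mathrm{KL}_{j_0-1}=0$, it follows that
$$\mathrm{KL}(Q_j\|\pi_{\lambda_j})\le CD(J+1)+2Sd_{\mathcal H}+\mathrm{KL}_j+\mathrm{KL}_{j-1}.$$
By Lemma A.3 and (9)–(11),
$$\sum_{j\ge j_0}\lambda_j\,\mathbb E\,\mathrm{KL}(Q_j\|\pi_{\lambda_j})\le C(\Xi+N\varepsilon_{\mathcal H}). \tag{12}$$

Write $y_s^*=h_s(g_s(X_s))$. For $j\ge j_0$ we have $|a_s^j(X_s)-y_s^*|\le2|\gamma_s-g_s|_{X_s}\le2$. Lemma A.3 therefore gives
$$\mathbb E\sum_s|a^j_s(X_s)-y_s^*|\le12Z_j,\qquad \mathbb E\sum_s(a^j_s(X_s)-y_s^*)^2\le24Z_j .$$
Hence $\mathbb E\sum_su_s^j(X_s)^2$ is at most $48(Z_j+Z_{j-1})$ for $j>j_0$, and it is at most $N$ for $j=j_0$. By (10) and (11),
$$\sum_{j\ge j_0}\frac1{\lambda_j}\mathbb E\sum_su_s^j(X_s)^2\le C(\Xi+N\varepsilon_{\mathcal H}). \tag{13}$$

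Apply Lemma A.1 with $Q_j$ for $\lambda=\lambda_j$, $j\ge j_0$. For every other $\lambda$, apply it with the zero sequence. These other values cost at most $\sum_\lambda2/\lambda\le1$ in total. The sequences $u^j$ sum to $a^J$, so (12) and (13) give
$$\mathbb E\sum_sz_s\big(p_s(X_s)-y_s^*\big)\le12Z_J+1+C(\Xi+N\varepsilon_{\mathcal H})\le C'(\Xi+N\varepsilon_{\mathcal H}).$$
The last step uses (10) and $\lambda_J=4$.

Finally,
$$\ell(\bar p_s(X_s),Y_s)-\ell(y_s^*,Y_s)\le z\,(\bar p_s(X_s)-y_s^*)\le z_s\,(p_s(X_s)-y_s^*).$$
The second inequality is immediate when $z_s=z$. Otherwise $\bar p_s(X_s)=\pm1$ and $z$ has the opposite sign, so the middle term is at most $0$.

The function $\bar p_s$ is independent of $(X_s,Y_s)$, so its expected loss is its expected risk. By convexity, $R_t(\hat f_t)$ is at most the average risk of the $\bar p_s$ in domain $t$. Dividing by $N$ completes the proof. $\square$

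## B Proof of Theorem 4.2

Let $q=2^K$ be the power of two in $[2/\Delta,4/\Delta)$. In this section put
$$k=d+1,\qquad B=\lfloor e^{k/16}/8\rfloor,\qquad \eta=\sqrt{\frac{\log B}{4nq}},\qquad J=\min\{K,\lfloor\log_2(1/\eta)\rfloor\}.$$
For suitable constants in the hypotheses, $B\ge16$ and $d/32\le\log B\le d$. Thus $c\varepsilon_0\le\eta\le\varepsilon_0/2$. Since $\Delta\le\varepsilon_0$, we also have $J\ge\log_2(1/\varepsilon_0)\ge32$.

**Step 1: the concepts.** A *node* of depth $j\le K$ is a word $\alpha=(\omega_1,t_1,\dots,\omega_j,t_j)$ with $\omega_i\in[B]$ and $t_i\in\{0,1\}$. The nodes form a $2B$-ary tree whose leaves have depth $K$.

A point $x\in\Omega$ assigns a bit $x(\alpha,\omega)$ to every non-leaf node $\alpha$ and every $\omega\in[B]$. Let $\nu$ be uniform on $\Omega$. Define cells by
$$\Omega_\emptyset=\Omega,\qquad \Omega_{(\alpha,\omega,b)}=\{x\in\Omega_\alpha:x(\alpha,\omega)=b\}.$$
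For a leaf $\alpha$ with prefixes $\alpha_0,\dots,\alpha_K$, let $f_\alpha(x)=1$ if $x\in\Omega_{\alpha_{j-1}}\setminus\Omega_{\alpha_j}$ for some $j$ with $t_j=1$. Otherwise let $f_\alpha(x)=-1$. The class is $\mathcal F=\{\pm f_\alpha\}$.

Index the $q$ domains of a *period* by $t\in\{0,1\}^K$, read as binary numbers. A *schedule* $\omega$ assigns an element of $[B]$ to every binary word of length less than $K$. It defines the nodes
$$\alpha_j(t)=\big(\omega(\emptyset),t_1,\omega(t_1),t_2,\dots,\omega(t_{<j}),t_j\big)$$
and the concepts $f_t=f_{\alpha_K(t)}$. The $q$ cells $\Omega_{\alpha_K(t)}$ partition $\Omega$, and $f_t=1$ exactly on the cells of the times before $t$. Consecutive concepts therefore differ on one leaf cell.

**Step 2: the labels.** For $0\le j<K$, define
$$\phi_{j,t}(x)=\mathbf 1\{x\in\Omega_{\alpha_j(t)}\}\,\big(1-2x(\alpha_j(t),\omega(t_{\le j}))\big).$$
This function is $+1$ on the half of the cell that flips first and $-1$ on the other half.

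Let $\theta=\sum_{i>j}t_i2^{j-i}$ be the relative position of $t$ in its dyadic interval of depth $j$, and let $\tau_j(t)=2\min\{\theta,1-\theta\}$. A fraction $\theta$ of the cell has flipped by time $t$. Computing the mean of $f_t$ on each half gives
$$\nu(f_t\phi_{j,t})=2^{-j}\tau_j(t).$$
In domain $t$, the conditional mean of $Y$ will be
$$b_t=\eta\sum_{j<J}2^j\tau_j(t)\phi_{j,t}.$$
It satisfies $|b_t|\le\eta2^J\le1$. Each $\tau_j$ has average $1/2$ over the period, so
$$\frac1q\sum_t\nu(f_tb_t)=\frac\eta q\sum_t\sum_{j<J}\tau_j(t)^2\ge\frac{\eta J}4. \tag{14}$$

Now take two schedules $\omega,\omega'$. Let $\mathcal A$ be the set of binary words of length less than $J$ on which, and on all of whose prefixes, the schedules agree. Let $j,j'<J$. If $j=j'$ and $t_{\le j}\in\mathcal A$, then $\nu(\phi_{j,t}\phi'_{j',t})=2^{-j}$. In every other case this inner product is $0$. Indeed, if $j\ge j'$, the bit giving the sign of $\phi_{j,t}$ occurs nowhere else in the product, and the case $j<j'$ is symmetric. A word of length $j$ is a prefix of $q2^{-j}$ times $t$, so
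$$\sum_t\nu(b_tb_t')\le\eta^2q\,|\mathcal A|. \tag{15}$$

**Step 3: reducing the VC dimension.** Draw $M$ independent points from $\nu$. Let $\mu$ be their empirical measure, and restrict $\mathcal F$ to them.

Both $f_t$ and $b_t$ are determined by the leaf $\alpha_K(t)$. Over all schedules and times, there are therefore at most $3(2B)^{2K}$ functions that are of the form $f_tb_t$, of the form $b_tb_t'$, or indicators of leaf cells. All are bounded by $1$. Put $\delta=1/(2nq)$ and $M=\lceil C\delta^{-2}K\log B\rceil$. By Hoeffding's inequality, with probability at least $3/4$,
$$\text{each of these functions has $\mu$-mean within $\delta$ of its $\nu$-mean.} \tag{16}$$

Fix $k$ of the $M$ points. Call a node *heavy* if its cell contains more than $3k/4$ of them. The heavy nodes form a subtree containing the root. Put $R=\lceil32\log M\rceil$. If there are more than $R$ heavy nodes, then some rooted subtree with exactly $R$ non-root nodes is entirely heavy. There are at most $4^R(2B)^R$ rooted subtrees of this size.

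A heavy subtree cannot contain both $(\alpha,\omega,0)$ and $(\alpha,\omega,1)$. Its non-root nodes thus involve $R$ different bits. Each bit must take a prescribed value on more than $3k/4$ of the points. These events are independent, and each has probability at most $e^{-k/8}$. Hence there are more than $R$ heavy nodes with probability at most
$$(8Be^{-k/8})^R\le e^{-kR/16}\le M^{-2k}.$$
By a union bound over the at most $M^k$ choices of $k$ points, we can fix a sample that satisfies (16) and in which every choice has at most $R$ heavy nodes.

We now count the patterns of $\mathcal F$ on $k$ points. A leaf $\alpha$ is either heavy or has a first prefix $\alpha_j$ that is not heavy. There are at most $2BR$ possible such prefixes. The prefix determines $f_\alpha$ outside $\Omega_{\alpha_j}$, and this cell contains at most $3k/4$ of the points. Including both signs, the number of patterns is at most
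$$2R(2B+1)2^{3k/4}\le R\,e^{k/16}\,2^{3k/4}.$$
Since $nq\le4d/\varepsilon_0^2$, we have $R\le C\log(d/\varepsilon_0)$. The hypothesis on $d$ gives $R\le e^{k/10}$. As $1/10+1/16<(\log2)/4$, there are fewer than $2^k$ patterns. So the restricted class has VC dimension at most $d$.

**Step 4: the trajectory is gradual.** Concatenate $\lfloor T/q\rfloor\ge1$ periods with independent uniform schedules. Negate both $f_t$ and $b_t$ in every second period. In the leftover domains, take $b_t=0$ and keep the last concept. Complete periods cover at least half of the trajectory.

By (16), every leaf cell has $\mu$-mass at most $2/q$. Thus $\mu(f_t\ne f_{t+1})\le2/q\le\Delta$, including between periods. A cell of depth $j$ is a union of $q2^{-j}$ leaf cells, so its mass is at most $2^{1-j}$.

Within a dyadic interval of depth $j$, the function $\phi_{j,t}$ is fixed and $\tau_j$ changes by $2^{j+1}/q$ per step. At the end of the interval, $\tau_j$ goes from $2^{j+1}/q$ to $0$. Therefore
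$$\mathrm{TV}(P_t,P_{t+1})=\tfrac12\mu|b_t-b_{t+1}|\le\tfrac12\sum_{j<J}\eta2^j\cdot\frac{2^{j+1}}q\cdot2^{1-j}\le\frac2q\le\Delta .$$

**Step 5: the learner gains little.** Fix a period, which by symmetry we take to be unnegated. Earlier periods are independent of it, so we treat their data as internal randomness of the learner. Add to each domain $n$ further samples $(X'_{t,i},Y'_{t,i})$ that the learner never sees, and put
$$\Gamma=\sum_t\sum_{i\le n}Y'_{t,i}\hat f_t(X'_{t,i}).$$
Then $\mathbb E\Gamma=n\sum_t\mathbb E\,\mu(\hat f_tb_t)$.

Let $\mathbb E_0$ refer to the experiment in which all labels of this period are independent fair signs. Then $\mathbb E_0\Gamma^2\le nq$. Let $\Lambda$ be the likelihood ratio of the $2nq$ samples, averaged over the schedule. For independent uniform schedules $\omega,\omega'$, (15) and (16) give
$$\mathbb E_0\Lambda^2=\mathbb E_{\omega,\omega'}\prod_t\big(1+\mu(b_tb_t')\big)^{2n}\le e^{2nq\delta}\,\mathbb Ee^{2n\eta^2q|\mathcal A|}=e\,\mathbb EB^{|\mathcal A|/2}.$$
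The schedules agree at each word independently with probability $1/B$. Conditioning on the root shows that $\mathbb EB^{|\mathcal A|/2}=\zeta_J$, where
$$\zeta_0=1,\qquad \zeta_{i+1}=1-1/B+B^{-1/2}\zeta_i^2 .$$
Since $B\ge16$, induction gives $\zeta_i\le2$. By Cauchy–Schwarz, $\mathbb E\Gamma=\mathbb E_0[\Lambda\Gamma]\le\sqrt{2e\,nq}$.

We have $R_t(f)=(1-\mu(fb_t))/2$. By (14) and (16), the expected average excess risk in the period is at least
$$\frac12\Big(\frac{\eta J}4-\delta-\sqrt{\frac{2e}{nq}}\Big)\ge\frac\eta2\Big(\frac J4-4\Big)\ge\frac{\eta J}{16}.$$
Here we used $1/\sqrt{nq}=2\eta/\sqrt{\log B}$, $B\ge16$ and $J\ge32$. The leftover domains contribute zero. So the average over the trajectory is at least $\eta J/32\ge c\,\varepsilon_0\log(1/\varepsilon_0)$. Some fixed choice of schedules attains this value. $\square$

## C Proof of Theorem 4.4

Fix $g$ and $S$. On each of the $S$ pieces, use a head that is optimal for the first domain of the piece. On any other domain of the piece, its excess over the best head is at most twice the total drift $\sum\max_h|R_{t+1}(h\circ g)-R_t(h\circ g)|$ inside the piece. A piece has at most $T/S$ such other domains. The average excess is therefore at most $2T\Delta_g/S$, and it is zero if $S=T$.

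Apply Theorem 4.1 with $g_t=g$, so that $U=0$, and choose
$$S=\min\Big\{T,\ \max\big\{1,\lceil T(n\Delta_g^2/d_{\mathcal H})^{1/3}\rceil\big\}\Big\}.$$
If $S<T$, then $T\Delta_g/S\le(d_{\mathcal H}\Delta_g/n)^{1/3}$. In all cases,
$$\sqrt{Sd_{\mathcal H}/(nT)}\le\sqrt{d_{\mathcal H}/(nT)}+(d_{\mathcal H}\Delta_g/n)^{1/3}.$$
The learner depends on neither $g$ nor $S$, so we may take the infimum over $g$. $\square$

## D Proof of Theorem 4.5

We use Assouad's method. Part (a) adapts the threshold construction of Wu et al. (2023), and part (b) adapts that of Barve and Long (1997). In each part the trajectory is random, and a lower bound on the expectation yields one fixed trajectory. We need three facts.

1. If $\mathbb E[Y\mid X]=a(X)f^*(X)$ with $a\ge0$ and $f^*\in\{\pm1\}$, then $R(f)-R(f^*)=\frac12\mathbb E[a(X)(1-f(X)f^*(X))]$.
2. Two laws on $\{\pm1\}$ whose means lie in $[-1/2,1/2]$ and differ by at most $2\eta$ have divergence at most $6\eta^2$. This follows from $\mathrm{KL}\le\chi^2$.
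3. Let $\sigma$ be a fair sign. Suppose that, given side information independent of $\sigma$, the laws of the data under $\sigma=\pm1$ have divergence at most $1/2$. By Pinsker's inequality, every $[-1,1]$-valued function $A$ of the data and the side information satisfies $\mathbb E[\sigma A]\le1/2$.

In (a) and (b), time is divided into periods of an even length $q\le T$. We write $\tau(t)=2\min\{\theta,1-\theta\}$, where $\theta\in\{0,1/q,\dots,1-1/q\}$ is the relative position of $t$ in its period. The average of $\tau$ over the trajectory is at least $1/4$.

**(a)** Inputs are triples $(i,x,\xi)$, with $0\le i\le d$, $x$ a dyadic rational and $\xi\in\{\pm1\}$. For $\vartheta\in[0,1]^d$, let $g_\vartheta(0,x,\xi)=\xi$, and let $g_\vartheta(i,x,\xi)=\xi\,\mathrm{sign}(\vartheta_i-x)$ for $i\ge1$. A shattered set has no point with $i=0$ and at most one point for each other $i$. So the VC dimension is at most $d$.

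Take $q\in[2/\Delta,4/\Delta]$ and $\eta=\sqrt{d/(12nq)}$, and draw $\vartheta$ uniformly. In period $l\ge1$, let $x_{l,i}$ be the midpoint of the dyadic interval of length $2^{1-l}$ containing $\vartheta_i$. The signs $\sigma_{l,i}=\mathrm{sign}(\vartheta_i-x_{l,i})$ are independent and fair, and $x_{l,i}$ is determined by the signs of earlier periods.

In domain $t$, let $X=(i,x_{l,i},\xi)$ with probability $\tau(t)/d$ for each $i\ge1$, and let $X=(0,0,\xi)$ otherwise. The sign $\xi$ is fair, and $\mathbb E[Y\mid X]=\eta g_\vartheta(X)$. Consecutive domains are at distance $2/q\le\Delta$. The function $g_\vartheta$ is Bayes optimal, and the law of $(g_\vartheta(X),Y)$ is constant.

Given the other signs of periods up to $l$, flipping $\sigma_{l,i}$ changes the law of the data through period $l$ by divergence at most $6\eta^2nq/d=1/2$. By facts 1 and 3, the expected excess risk in domain $t$ is at least $\eta\tau(t)/4$. Its average is at least $\eta/16\ge c\sqrt{d\Delta/n}$.

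**(b)** Put $\eta=(d\Delta/(48n))^{1/3}$. By (2), $\Delta\le\eta\le1/4$. Take $q\in[\eta/\Delta,4\eta/\Delta]$. Let $X$ be uniform on $[d]$, let $g$ be the identity, and let $\mathcal H=\{\pm1\}^{[d]}$. In period $l$, let $\mathbb E[Y\mid X=i]=\eta\tau(t)\sigma_{l,i}$, with independent fair signs $\sigma_{l,i}$.

Consecutive domains are at distance at most $\eta/q\le\Delta$, which also gives $\Delta_g\le\Delta$. Flipping one sign gives divergence at most $6\eta^2nq/d\le1/2$. As in (a), the average excess risk is at least $\eta/16$.

**(c)** Keep $\eta$ from (b), and put $q=\lceil\eta/\Delta\rceil\le2\eta/\Delta\le T$. Let $X=(i,\xi_{+1},\xi_{-1})$ be uniform on $[d]\times\{\pm1\}^2$. For $\sigma\in\{\pm1\}^d$, let $g_\sigma(X)=\xi_{\sigma_i}$. This class has $2^d$ elements, so its VC dimension is at most $d$. Draw $\sigma$ uniformly, and in domain $t$ set
$$\mathbb E[Y\mid X]=\eta\,\xi_{\sigma_i}+\eta\min\{1,(T-t)/q\}\,\xi_{-\sigma_i}.$$
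Both features are equally useful until the last $q$ domains, during which the second fades out. Consecutive domains are at distance at most $\eta/(2q)\le\Delta$. The function $g_\sigma$ is always Bayes optimal, and the law of $(g_\sigma(X),Y)$ is constant.

Flipping $\sigma_i$ affects only the last $q$ domains and gives divergence at most $6\eta^2nq/d\le1/2$. In domain $T$ we have $\mathbb E[Y\mid X]=\eta g_\sigma(X)$. With probability $1/2$ the two features differ, and then $g_\sigma(X)=\sigma_i\xi_{+1}$. By facts 1 and 3, the expected excess risk on domain $T$ is at least $\eta/8$. $\square$
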